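\documentclass[a4paper,british]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\usepackage{babel}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{A short proof of the central limit theorem for power variations of the linear stochastic heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic heat equation on the real line, with additive white noise and zero initial condition, is observed over $n$ time steps of length $\Delta_n$ at $m$ sites with minimal distance $\delta_m$. For $\Delta_n/\delta_m^2\to0$ and every power $p\ge1$, we derive the central limit theorem of Bibinger and Trabs \cite{BT} for averaged power variations from Lyapunov's theorem by a single Gaussian comparison. Centred at the mean, the theorem holds for arbitrary $m$. The centring stated in \cite{BT} turns out to be valid if and only if $m/n\to0$.
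\end{abstract}

\section{Introduction and main result}\label{sec:intro}

When a stochastic partial differential equation is calibrated to discrete data, the size of the increments of its solution carries information on the coefficients. Power variations turn this information into estimators, and central limit theorems supply confidence intervals. For parabolic equations the time increments remain correlated however fine the grid is, so these theorems require an argument for dependent variables.

Several such arguments are available. At one spatial point, Cialenco and Huang \cite{CH} use the Breuer--Major theorem and Malliavin calculus. Chong \cite{Chong} constructs a martingale approximation which also covers stochastic volatility. Bibinger and Trabs treat a growing number of spatial points, first for squared increments on an interval \cite{BT17} and then for all integer powers on the real line \cite{BT}. The latter proof verifies the mixing-type condition of a theorem by Peligrad and Utev \cite{PU} by means of a splitting of the noise, Hermite expansions and a moment formula for products of four Hermite polynomials. For squared increments, Hildebrandt and Trabs \cite[Prop.~3.1]{HT} observed that it is enough to diagonalize the quadratic form and to bound the spectral norm of the covariance matrix. Their argument is elementary, but specific to the power two. General limit theorems for functions of Gaussian variables, such as those of Nourdin, Peccati and Podolskij \cite{NPP} and of Bardet and Surgailis \cite{BS}, allow other powers. They rest in turn on Hermite expansions, combined with Malliavin calculus or the diagram formula.

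In this note we give an elementary proof for all powers $p\ge1$ in the model of \cite{BT}. We group the increments into short blocks and set all covariances between different blocks to zero. Gaussian integration by parts shows that this hardly changes the law of the power variation, and what remains is a sum of independent variables. The proof uses no Hermite polynomials, no moment combinatorics and no limit theorem for dependent variables.

Comparing characteristic functions with those of independent blocks is Newman's method \cite{Newman} for associated variables. It applies to Gaussian fields through their quasi-association \cite{Shashkin}, see \cite{BST,McAuley}. The interpolation formula behind our comparison is classical as well, see Slepian \cite{Slepian} and Houdr\'e, P\'erez-Abreu and Surgailis \cite{HPS}. We modify Newman's method in one respect: the deleted covariances are estimated as a quadratic form, rather than by the sum of their absolute values. A Fourier transform in time then gives a bound which is uniform in the number of sites.

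Let $\vartheta,\sigma>0$ and let $\dot W$ be space-time white noise. The model is
\begin{equation}\label{eq:heat}
\partial_tX_t(x)=\frac{\vartheta}{2}\partial_{xx}X_t(x)+\sigma\dot W(t,x),\qquad X_0=0,\qquad t>0,\ x\in\R,
\end{equation}
and its mild solution is the centred Gaussian field
\[
X_t(x)=\sigma\int_0^t\!\int_\R G(t-s,x-y)\,\dot W(ds,dy),\qquad G(t,x):=\frac{e^{-x^2/(2\vartheta t)}}{\sqrt{2\pi\vartheta t}}.
\]
Observations are taken at the times $i\Delta_n$, $i=0,\dots,n$, and at the sites $x_1<\dots<x_m$. Both $m$ and the sites may depend on $n$. We put $\delta_m:=\min_{2\le k\le m}(x_k-x_{k-1})$, with $\delta_1:=\infty$. (The ordering of the sites is implicit in \cite{BT}.) The statistic of interest is
\[
\bar V^p_{n,m}:=\frac1{nm}\sum_{i=1}^n\sum_{k=1}^m\bigg|\frac{\Delta_iX(x_k)}{\Delta_n^{1/4}}\bigg|^p,\qquad \Delta_iX(x):=X_{i\Delta_n}(x)-X_{(i-1)\Delta_n}(x).
\]
For jointly Gaussian $Z_1,Z_2\sim\mathcal N(0,1)$ with correlation $a$, write $\mu_p:=\E[|Z_1|^p]$ and $\rho_p(a):=\Cov(|Z_1|^p,|Z_2|^p)$. The limit is described by the constants
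\begin{gather*}
\tau:=\Big(\frac{2}{\pi\vartheta}\Big)^{1/4}\sigma,\qquad
\gamma(h):=\tfrac12\Big(\sqrt{|h+1|}-2\sqrt{|h|}+\sqrt{|h-1|}\Big),\quad h\in\Z,\\
v_p:=\mu_{2p}-\mu_p^2+2\sum_{h=1}^\infty\rho_p(\gamma(h)),\qquad
\beta_p:=\mu_p\sum_{i=1}^\infty\Big(1-\big(1+\gamma(2i-1)\big)^{p/2}\Big).
\end{gather*}
We shall see that both series converge and that $\beta_p>0$.

\begin{theorem}\label{thm:clt}
Let $X$ solve \eqref{eq:heat}, let $p\in[1,\infty)$, and suppose that $\Delta_n/\delta_m^2\to0$ as $n\to\infty$.
\begin{enumerate}
\item[(i)] Without any further condition on $m$,
\[
\sqrt{mn}\,\big(\bar V^p_{n,m}-\E[\bar V^p_{n,m}]\big)\overset{d}{\longrightarrow}\mathcal N(0,\tau^{2p}v_p).
\]
\item[(ii)] The convergence
\begin{equation}\label{eq:BT}
\sqrt{mn}\,\big(\bar V^p_{n,m}-\tau^p\mu_p\big)\overset{d}{\longrightarrow}\mathcal N(0,\tau^{2p}v_p)
\end{equation}
holds if and only if $m/n\to0$. If $m/n\to\lambda\in(0,\infty)$, the left-hand side converges in law to $\mathcal N(-\sqrt\lambda\,\tau^p\beta_p,\tau^{2p}v_p)$. If $m/n\to\infty$, it tends to $-\infty$ in probability.
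\end{enumerate}
\end{theorem}

In the notation of \cite{BT} one has $\gamma(r-1)=\frac12D_2(\sqrt{\cdot},r)$ for $r\ge2$. Thus \eqref{eq:BT} is the conclusion of Theorem~1 there, which is stated for $p\in\N$ and $\Delta_n\to0$ with no restriction on $m/n$. In that generality the statement needs a correction. For example, $x_k=k$, $m=n$ and $\Delta_n=1/n$ satisfy its hypotheses, but give a limit with negative mean. The proof in \cite{BT} deals with the statistic centred at its mean, as in (i), and the bias of order $1/n$ is negligible at the rate $\sqrt{mn}$ only if $m/n\to0$. A similar restriction for spatial increments appears in \cite[Rem.~3.4]{HT}.

Theorem~\ref{thm:clt} therefore contains the statement of \cite{BT} in every case in which it is true, and repairs it in all others. The condition $m/n\to0$ is automatic if the sites stay in a bounded interval and $n\Delta_n$ is bounded away from zero, since then $(m-1)^2=\mathcal O(\delta_m^{-2})=o(n)$. Moreover, by Corollary~\ref{cor:mean} below, the mean in (i) is $\tau^p$ times a known number. Hence (i) can be used for inference on $\tau$ however large $m$ is.

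\section{Asymptotic analysis by comparison with independent blocks}\label{sec:analysis}

We work with the centred Gaussian vector $Y=(Y_{ik})_{i\le n,\,k\le m}$ of normalized increments,
\[
Y_{ik}:=\frac{\Delta_iX(x_k)}{\tau\Delta_n^{1/4}},\qquad\text{so that}\qquad \bar V^p_{n,m}=\frac{\tau^p}{mn}\sum_{i,k}|Y_{ik}|^p.
\]
The heat equation enters only through the next proposition, which is proved in Section~\ref{sec:prop}.

\begin{proposition}\label{prop:cov}
For all $i,j\le n$ and $k\le m$,
\begin{equation}\label{eq:time}
\Cov(Y_{ik},Y_{jk})=c_{ij}:=\gamma(i-j)+\gamma(i+j-1).
\end{equation}
For all $u\in\R^{n\times m}$,
\begin{equation}\label{eq:space}
\bigg|\sum_{k\ne l}\sum_{i,j}u_{ik}u_{jl}\Cov(Y_{ik},Y_{jl})\bigg|\le\eps_n\sum_{i,k}u_{ik}^2,\qquad \eps_n:=\frac{\sqrt{\pi\vartheta\Delta_n}}{\delta_m}.
\end{equation}
\end{proposition}

Formula \eqref{eq:time} is known from \cite[Prop.~2]{BT}, and we rederive it on the way to \eqref{eq:space}. We have $\gamma(0)=1$, $\gamma(1)=2^{-1/2}-1$ and
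\[
\gamma(h)=-\frac18\int_0^1\!\int_0^1(h-1+a+b)^{-3/2}\,da\,db<0,\qquad h\ge1.
\]
So the even sequence $|\gamma(h)|$ is summable and decreases in $|h|$. As $i+j-1>|i-j|$, it follows that
\begin{equation}\label{eq:c}
0<c_{ii}<1,\qquad |c_{ij}|\le2|\gamma(i-j)|,\qquad \lim_{i\to\infty}c_{i,i+h}=\gamma(h).
\end{equation}
This already determines the bias.

\begin{corollary}\label{cor:mean}
For $p\ge1$ we have $0<\beta_p<\infty$ and
\[
\E[\bar V^p_{n,m}]=\frac{\tau^p\mu_p}{n}\sum_{i=1}^nc_{ii}^{p/2}=\tau^p\mu_p-\frac{\tau^p\beta_p+o(1)}{n}.
\]
\end{corollary}

\begin{proof}
The first equality holds because $Y_{ik}\sim\mathcal N(0,c_{ii})$. The rest follows from the summable bound $0<1-c_{ii}^{p/2}\le p(1-c_{ii})=p|\gamma(2i-1)|$.
\end{proof}

Our second tool measures the effect of changing the covariances of a Gaussian vector while keeping its variances. Its proof is given in Section~\ref{sec:lemma}. Set $C_p:=p^2\mu_{2p-2}$, where $\mu_0=1$.

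\begin{lemma}\label{lem:comp}
Let $p\ge1$, and let $U,U'$ be centred, possibly degenerate, Gaussian vectors in $\R^N$ whose covariance matrices satisfy $R_{aa}=R'_{aa}\le1$ for all $a$. Let $w_1,\dots,w_N\ge0$ be such that
\[
|u^\top(R-R')u|\le\sum_aw_au_a^2\qquad\text{for all }u\in\R^N.
\]
Then, for every $\psi\in C^2(\R;\mathbb C)$ with bounded second derivative,
\[
\bigg|\E\Big[\psi\Big(\sum_a|U_a|^p\Big)\Big]-\E\Big[\psi\Big(\sum_a|U'_a|^p\Big)\Big]\bigg|\le\frac{C_p}{2}\,\|\psi''\|_\infty\sum_aw_a.
\]
\end{lemma}

For $N=2$, a diagonal matrix $R'$, $w_1=w_2=|R_{12}|$ and $\psi(x)=x^2$, the lemma reads
\begin{equation}\label{eq:pair}
|\Cov(|U_1|^p,|U_2|^p)|\le C_p|\Cov(U_1,U_2)|.
\end{equation}

We now construct the vector with which $Y$ will be compared. Let $L:=\lceil n^{1/5}\rceil$. For $i,j\in\{1,\dots,n\}$ write $i\sim j$ if $\lceil i/L\rceil=\lceil j/L\rceil$. This cuts $\{1,\dots,n\}$ into intervals of at most $L$ points. There are fewer than $n/L$ cuts, and each separates at most $|h|$ pairs $(i,j)$ with $j-i=h$. Hence
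\begin{equation}\label{eq:cuts}
\#\{(i,j):\ j-i=h,\ i\not\sim j\}\le n\min(1,|h|/L),\qquad h\in\Z.
\end{equation}
A \emph{block} is a set $I\times\{k\}$, where $I$ is one of these intervals and $k\le m$. Let $Y'=(Y'_{ik})$ be the centred Gaussian vector which has the same law as $Y$ on each block and whose blocks are independent. Define
\[
S_n:=\frac1{\sqrt{mn}}\sum_{i,k}\big(|Y_{ik}|^p-\mu_pc_{ii}^{p/2}\big),\qquad
S'_n:=\frac1{\sqrt{mn}}\sum_{i,k}\big(|Y'_{ik}|^p-\mu_pc_{ii}^{p/2}\big).
\]

\begin{corollary}\label{cor:blocks}
For $p\ge1$ and any choice of $m=m_n$, we have $S'_n\overset{d}{\to}\mathcal N(0,v_p)$ as $n\to\infty$.
\end{corollary}

\begin{proof}
The variable $S_n'$ is a sum of independent centred terms, one for each block. By Lyapunov's theorem it suffices to show that their third absolute moments add up to $o(1)$ and that $\Var(S_n')\to v_p$. By Minkowski's inequality the sum of the third absolute moments is at most
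\[
\frac{8\mu_{3p}}{(mn)^{3/2}}\sum_{\text{blocks }B}(\#B)^3\le\frac{8\mu_{3p}L^2}{\sqrt{mn}}\longrightarrow0.
\]

The number $q_{ij}:=\Cov(|Y_{ik}|^p,|Y_{jk}|^p)$ is a continuous function of $(c_{ii},c_{ij},c_{jj})$, and in particular does not depend on $k$ or $n$. By \eqref{eq:c} and \eqref{eq:pair}, we have $|q_{i,i+h}|\le2C_p|\gamma(h)|$, and $q_{i,i+h}\to\rho_p(\gamma(h))$ as $i\to\infty$. Therefore
\[
\Var(S'_n)=\sum_{h\in\Z}\ \frac1n\sum_{i:\,i\sim i+h}q_{i,i+h}\longrightarrow\sum_{h\in\Z}\rho_p(\gamma(h))=v_p.
\]
Indeed, for fixed $h$ the inner sum omits at most $|h|+n|h|/L=o(n)$ of the indices $1,\dots,n$, by \eqref{eq:cuts}. So the $h$th term converges as a Ces\`aro mean, and it is dominated by the summable sequence $2C_p|\gamma(h)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Let $R$ and $R'$ be the covariance matrices of $Y$ and $Y'$. Their difference consists of the covariances between distinct sites and, at each site, of the $c_{ij}$ with $i\not\sim j$. We bound the first part by \eqref{eq:space} and the second by $|c_{ij}u_{ik}u_{jk}|\le|\gamma(i-j)|(u_{ik}^2+u_{jk}^2)$. This gives
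\[
|u^\top(R-R')u|\le\sum_{i,k}w_{ik}u_{ik}^2,\qquad w_{ik}:=\eps_n+2\sum_{j:\,j\not\sim i}|\gamma(i-j)|.
\]
Fix $t\in\R$ and apply Lemma~\ref{lem:comp} with $\psi(x)=e^{\ii tx/\sqrt{mn}}$. Since $S_n$ and $S'_n$ have the same centring, we obtain with \eqref{eq:cuts} that
\[
\big|\E[e^{\ii tS_n}]-\E[e^{\ii tS'_n}]\big|\le\frac{C_pt^2}{2mn}\sum_{i,k}w_{ik}
\le\frac{C_pt^2}{2}\Big(\eps_n+2\sum_{h\in\Z}|\gamma(h)|\min(1,|h|/L)\Big).
\]
Here $\eps_n\to0$ by assumption, and the series tends to zero by dominated convergence. Corollary~\ref{cor:blocks} and L\'evy's continuity theorem yield $S_n\overset{d}{\to}\mathcal N(0,v_p)$. The statistic in (i) equals $\tau^pS_n$, so (i) is proved.

By Corollary~\ref{cor:mean},
\[
\sqrt{mn}\,\big(\bar V^p_{n,m}-\tau^p\mu_p\big)=\tau^pS_n-\sqrt{m/n}\,\big(\tau^p\beta_p+o(1)\big).
\]
As $\beta_p>0$, this gives the three limits in (ii). If $m/n\not\to0$, then $m/n$ has a limit in $(0,\infty]$ along a subsequence, and \eqref{eq:BT} fails along it.
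\end{proof}

\section{Remaining proofs}

\subsection{Proof of Proposition~\ref{prop:cov}}\label{sec:prop}

The isometry of the Wiener integral and the semigroup property of $G$ give
\[
\Cov(X_t(x),X_s(y))=\sigma^2\int_0^{t\wedge s}G(t+s-2r,x-y)\,dr=\frac{\sigma^2}2\int_{|t-s|}^{t+s}G(r,x-y)\,dr.
\]
Put $z_{kl}:=|x_k-x_l|/\sqrt{\vartheta\Delta_n}$, and for $z\ge0$ let
\[
g_z(r):=\frac{e^{-z^2/(2r)}}{4\sqrt r},\quad r>0,\qquad H_z(t):=\int_0^{|t|}g_z(r)\,dr,\quad t\in\R.
\]
Measuring time in units of $\Delta_n$, we find
\begin{equation}\label{eq:H}
\frac{\Cov(X_{t\Delta_n}(x_k),X_{s\Delta_n}(x_l))}{\tau^2\sqrt{\Delta_n}}=H_{z_{kl}}(t+s)-H_{z_{kl}}(t-s).
\end{equation}
Thus $\Cov(Y_{ik},Y_{jl})$ is the increment of the right-hand side over the rectangle $[i-1,i]\times[j-1,j]$. For $k=l$ we have $H_0(t)=\frac12\sqrt{|t|}$, and \eqref{eq:time} follows.

For \eqref{eq:space} we may assume $m\ge2$. Let $z>0$. Since $g_z$ and $g_z'$ vanish at $0+$, the function $H_z$ belongs to $C^2(\R)$, with even second derivative $K_z(t):=g_z'(|t|)$. As $g_z$ is bounded and unimodal, $K_z$ is integrable. For $k\ne l$, \eqref{eq:H} now gives
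\[
\Cov(Y_{ik},Y_{jl})=\int_{i-1}^i\int_{j-1}^j\big(K_{z_{kl}}(t+s)+K_{z_{kl}}(t-s)\big)\,ds\,dt.
\]
Let $\varphi_k$ be the even step function which equals $u_{ik}$ for $i-1<|t|\le i$ and vanishes for $|t|>n$. Write $\widehat f(\omega):=\int_\R e^{-\ii\omega t}f(t)\,dt$. By evenness and Plancherel's identity, the sum on the left of \eqref{eq:space} is
\begin{equation}\label{eq:Q}
Q:=\frac12\sum_{k\ne l}\int_\R\!\int_\R\varphi_k(t)K_{z_{kl}}(t-s)\varphi_l(s)\,ds\,dt
=\frac1{4\pi}\int_\R\sum_{k\ne l}\widehat K_{z_{kl}}(\omega)\,\overline{\widehat\varphi_k(\omega)}\,\widehat\varphi_l(\omega)\,d\omega.
\end{equation}

To compute $\widehat K_z$, we use the classical Laplace transform of the heat kernel \cite[Ch.~29]{AS},
\[
\int_0^\infty e^{-\zeta r}\,r^{-1/2}e^{-z^2/(2r)}\,dr=\sqrt{\pi/\zeta}\;e^{-z\sqrt{2\zeta}},\qquad\operatorname{Re}\zeta>0,
\]
with the principal square root. Integration by parts yields $\int_0^\infty e^{-\zeta r}g_z'(r)\,dr=\frac14\sqrt{\pi\zeta}\,e^{-z\sqrt{2\zeta}}$. Because $g_z'$ is integrable, this identity extends by continuity to $\zeta=\ii\omega$, and $\widehat K_z(\omega)$ is twice its real part there. Since $\operatorname{Re}\sqrt{2\ii\omega}=\sqrt{|\omega|}$, we get
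\[
|\widehat K_z(\omega)|\le\tfrac12\sqrt{\pi|\omega|}\;e^{-z\sqrt{|\omega|}}.
\]
The sites are ordered, so $z_{kl}\ge|k-l|\kappa$ with $\kappa:=\delta_m/\sqrt{\vartheta\Delta_n}$. For every $k$ and every $\omega\ne0$, summing a geometric series gives
\[
\sum_{l:\,l\ne k}|\widehat K_{z_{kl}}(\omega)|\le\frac{\sqrt{\pi|\omega|}}{e^{\kappa\sqrt{|\omega|}}-1}\le\frac{\sqrt\pi}{\kappa}=\eps_n.
\]
We insert this bound in \eqref{eq:Q}, using $|\widehat\varphi_k\widehat\varphi_l|\le\frac12(|\widehat\varphi_k|^2+|\widehat\varphi_l|^2)$ and $z_{kl}=z_{lk}$, and conclude that
\[
|Q|\le\frac{\eps_n}{4\pi}\sum_k\int_\R|\widehat\varphi_k(\omega)|^2\,d\omega=\frac{\eps_n}2\sum_k\int_\R\varphi_k(t)^2\,dt=\eps_n\sum_{i,k}u_{ik}^2.\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:comp}}\label{sec:lemma}

Take $U$ and $U'$ independent and set $U^s:=\sqrt s\,U+\sqrt{1-s}\,U'$ for $s\in[0,1]$. For $\eta>0$ put
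\[
f(y):=(y^2+\eta)^{p/2},\qquad T(u):=\sum_af(u_a),\qquad F:=\psi\circ T.
\]
The function $F$ is of class $C^2$, and it grows at most polynomially together with its first two derivatives. We may thus differentiate under the expectation and apply Gaussian integration by parts, $\E[U_a\Phi(U)]=\sum_bR_{ab}\E[\partial_b\Phi(U)]$, to $U$ and likewise to $U'$. For $0<s<1$ this gives
\[
\frac{d}{ds}\E[F(U^s)]=\frac12\sum_a\E\Big[\partial_aF(U^s)\Big(\frac{U_a}{\sqrt s}-\frac{U'_a}{\sqrt{1-s}}\Big)\Big]
=\frac12\sum_{a,b}(R-R')_{ab}\,\E[\partial_a\partial_bF(U^s)].
\]
Now
\[
\partial_a\partial_bF(u)=\psi''(T(u))f'(u_a)f'(u_b)+\mathbf 1_{\{a=b\}}\psi'(T(u))f''(u_a),
\]
and the term with $f''$ does not contribute, because $R-R'$ has zero diagonal. With $\xi_a:=f'(U^s_a)$ we are left with
\[
\Big|\frac{d}{ds}\E[F(U^s)]\Big|=\frac12\Big|\E\big[\psi''(T(U^s))\,\xi^\top(R-R')\xi\big]\Big|\le\frac12\|\psi''\|_\infty\sum_aw_a\E[\xi_a^2].
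\]
Since $f'(y)^2\le p^2(y^2+\eta)^{p-1}$, $p\ge1$ and $\Var(U_a^s)=R_{aa}\le1$, we have $\E[\xi_a^2]\le p^2\E[(Z^2+\eta)^{p-1}]$ with $Z\sim\mathcal N(0,1)$. Integration over $s$ yields
\[
\big|\E[F(U)]-\E[F(U')]\big|\le\frac{p^2}{2}\,\E[(Z^2+\eta)^{p-1}]\,\|\psi''\|_\infty\sum_aw_a.
\]
As $\psi$ grows at most quadratically, we can let $\eta\downarrow0$ on both sides by dominated convergence. This proves the lemma.\hfill$\square$

\end{document}
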